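# Multichannel Deconvolution with Unknown Long-Range Dependence Across Channels: Exact Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multichannel deconvolution when the Gaussian errors have long memory, may be strongly dependent across channels, and have an unknown covariance. The number of channels may grow with the sample size. We find the exact order of the minimax quadratic risk over Besov balls, logarithmic factors included, for regular-smooth and super-smooth convolutions. One wavelet estimator attains it without knowing the Besov ball, the noise levels, the individual memory parameters or the cross-correlations. Ignorance of the covariance does not affect the rate for independent channels. For dependent channels, in the dense regular-smooth case, it does not affect the rate as long as their number is at most of the order of the optimal frequency cut-off. Beyond that point every estimator suffers a loss, which we determine. These results sharpen and extend the minimax theorems of Benhaddou, Kulik, Pensky and Sapatinas (2014).

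**AMS Subject Classifications:** 62G05 (primary), 62G20, 62M10, 62H12 (secondary)

**Keywords and Phrases:** adaptivity, Besov spaces, cross-channel dependence, determinant criterion, long-range dependence, Meyer wavelets, minimax rates, multichannel deconvolution.

## 1 Introduction

We wish to recover a real 1-periodic function $f$ from the observations
$$
y_\tau=\int_0^1 g(\tau/N-x)f(x)\,dx+\xi_\tau\in\mathbb R^M,\qquad \tau=1,\dots,N. \tag{1.1}
$$
The $M$ components of $g$ are known real, integrable, 1-periodic blurring functions. The errors are centered and jointly Gaussian, with unknown covariance matrix $\Sigma$. Put $n=MN$ and let $N=2^{J+1}$.

The channels are split into known groups $G$, the largest of which has size $D$. "Block diagonal" always refers to this partition. Independent channels correspond to $D=1$, and unrestricted dependence between channels to $D=M$.

Define frequency bands $B_0=\{0\}$ and $B_j=\{m\in\mathbb Z:2^{j-1}\le |m|<2^j\}$. Given vectors $x_m\in\mathbb C^M$ with $x_{-m}=\overline{x_m}$, let $[x]_0=x_0$. For $j\ge1$, let $[x]_j$ be the real $M\times2^j$ matrix with columns $\sqrt2\,\mathrm{Re}\,x_m$ and $\sqrt2\,\mathrm{Im}\,x_m$, $0<m\in B_j$. Set $z_m=N^{-1}\sum_\tau\xi_\tau e^{-2\pi\mathrm i m\tau/N}$ and $Z_j=[z]_j$. We write $\preceq$ for the positive semidefinite order.

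**Assumption B1.** For given constants $K\ge1$ and $0\le d_-\le d_+<1/2$, there are real, positive definite, block diagonal matrices $S_0,\dots,S_J$ such that
$$
4^{d_-}S_{j+1}\preceq S_j\preceq4^{d_+}S_{j+1}, \tag{1.2}
$$
and the covariance matrix of the $n$ entries of $(S_0^{-1/2}Z_0,\dots,S_J^{-1/2}Z_J,S_J^{-1/2}z_{N/2})$ has all its eigenvalues in $[1/K,K]$.

The matrices $S_j$ are unknown, may depend on $n$, and may be arbitrarily ill-conditioned. We call $\delta=d_+-d_-$ the spread of the memory.

For independent errors, multichannel deconvolution was analyzed by De Canditiis and Pensky (2006) and Pensky and Sapatinas (2009, 2010). Benhaddou, Kulik, Pensky and Sapatinas (2014), henceforth BKPS, allowed dependence in time; we use the numbering of their arXiv version of May 2013. Their channels are independent, and their Assumption A1 places all eigenvalues of the covariance of channel $l$ between $K_1N^{2d_l}$ and $K_2N^{2d_l}$. This is the special case of B1 with
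$$
D=1,\qquad d_-=d_+=0,\qquad K=\sqrt{K_2/K_1},\qquad S_j=\sqrt{K_1K_2}\,\mathrm{diag}(N^{2d_l-1}). \tag{1.3}
$$
Their Theorems 1 and 2 give lower and upper bounds that may differ by logarithmic factors. Their estimator uses the values of the $d_l$.

Fractional noise in one channel was treated by Wang (1997), Wishart (2013) and Benhaddou (2016). Kulik, Sapatinas and Wishart (2015) obtained upper bounds, with logarithmic losses, for a fixed number of independent channels with known memory parameters. Related lower bounds are in Benhaddou (2018). For random designs and homoskedastic errors, Benhaddou (2026) adapts to the memory parameters up to logarithms, again with finitely many independent channels. Johnstone and Paul (2014) found exact adaptive rates in a sequence model with known noise levels. To our knowledge, minimax rates have not been obtained when the dependence between channels is unknown.

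The aim of this paper is to find the exact rate in that situation. To describe it, suppose that the information about the $m$th Fourier coefficient of $f$ has order $n^*|m|^{-2\nu}$, and that $f$ has smoothness $s$ in the dense zone. Under the conditions of Sections 4 and 5, the minimax risk has order
$$
(n^*)^{-\frac{2s}{2s+2\nu+1}}+\Big(\frac{D^{2\delta}}{n^*}\Big)^{\frac{2s}{2s+2\nu+1-2\delta}}. \tag{1.4}
$$
The first term is the rate for known $\Sigma$. The second is the cost of learning how to combine the channels. For $\delta>0$, it takes over when $D$ exceeds the cut-off $(n^*)^{1/(2s+2\nu+1)}$. We also treat the sparse and critical zones, information that does not follow a power law, and super-smooth convolutions.

Section 2 verifies B1 for stationary sequences, and Section 3 constructs the estimator. Sections 4 and 5 state the lower and upper bounds. Examples and a discussion follow in Sections 6 and 7. All proofs are in Section 8.

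## 2 Multivariate Stationary Sequences with Long-Range Dependence

Let $(\xi_\tau)$ be stationary, with $\mathbb E\xi_{\tau+k}\xi_\tau^T=\int_{-\pi}^\pi e^{\mathrm ik\omega}F(\omega)\,d\omega$. Suppose that real, positive definite, block diagonal matrices $\mathsf S(\omega)$ satisfy, for $0<\omega\le\omega'\le\pi$,
$$
K_0^{-1}\mathsf S(\omega)\preceq F(\pm\omega)\preceq K_0\mathsf S(\omega),\qquad
\Big(\frac{\omega'}{\omega}\Big)^{2d_-}\mathsf S(\omega')\preceq\mathsf S(\omega)\preceq\Big(\frac{\omega'}{\omega}\Big)^{2d_+}\mathsf S(\omega'). \tag{2.1}
$$
Two examples follow.

**Independent channels.** Let channel $l$ have a spectral density of order $\varsigma_l^2|\omega|^{-2d_l}$, uniformly in $l$, with $d_l\in[d_-,d_+]$. This includes fractional ARIMA$(0,d_l,0)$ sequences and fractional Gaussian noise. Take $\mathsf S(\omega)=\mathrm{diag}(\varsigma_l^2\omega^{-2d_l})$.

**Common factors and fractional cointegration.** Let $\xi_\tau=\sum_rw_r\eta_{r\tau}$, where the $\eta_r$ are independent sequences of the preceding kind and the vectors $w_r$ span $\mathbb R^M$. Take $D=M$ and $\mathsf S(\omega)=\sum_r\varsigma_r^2\omega^{-2d_r}w_rw_r^T$. The constant $K_0$ does not depend on the $w_r$.

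**Lemma 1.** *Under (2.1), Assumption B1 holds with $S_j=N^{-1}\mathsf S(\pi2^{j-J})$ and with $K$ depending only on $K_0$ and $d_+$.*

**Remark 1.** Lemma 1 of BKPS states that stationary long-memory sequences satisfy their Assumption A1. Its lower bound fails for $d_l>0$, because the smallest eigenvalue of a covariance matrix is at most the variance of one coordinate. Thus A1 does not cover these sequences. Their minimax rates are in fact different, as Example 1 shows.

## 3 The Estimation Algorithm

The symbol $\|\cdot\|$ denotes the $L^2$, Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Let $f_m$ and $g_m\in\mathbb C^M$ be the Fourier coefficients of $f$ and $g$. Our assumptions will ensure that $\sum|f_m|<\infty$ and that $g_m\ne0$ for $|m|<N/2$. The discrete Fourier transform of (1.1) is
$$
\check y_m=g_mf_m+e_m+z_m,\qquad e_m=\sum_{r\ne0}g_{m+rN}f_{m+rN}, \tag{3.1}
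$$
where $e_m$ is the aliasing term. Put $Y_j=[\check y]_j$. Let $\Pi_j$ be the projection onto the space $\mathcal V_j$ of real functions with frequencies in $B_j$. For $u\in\mathcal V_j$, put $H_ju=[(g_mu_m)_m]_j$.

Let $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, be the periodized Meyer wavelets, and let $\psi_{-1,0}=1$. These functions form an orthonormal basis. For $j\ge0$, the frequencies of $\psi_{jk}$ satisfy $2^j/3\le|m|\le2^{j+2}/3$ (Johnstone et al., 2004). Hence only the levels $j-1,j,j+1$ meet $B_j$. Let $\Lambda_j$ be the set of wavelets at these three levels, so that $|\Lambda_j|\le2^{j+2}$. For $T\subset\Lambda_j$, define
$$
\mathcal V_j(T)=\mathrm{span}\{\Pi_j\psi:\psi\in T\},\qquad
\mathrm{pen}_j(T)=|T|\ln\frac{e2^{j+2}}{|T|}+\ln n,
$$
with $\mathcal V_j(\emptyset)=\{0\}$ and $\mathrm{pen}_j(\emptyset)=0$. Note that $\mathcal V_j(\Lambda_j)=\mathcal V_j$.

The estimator involves a small constant $c_0$ and large constants $C_1,C_2,C_3$, all depending on $K$ only. Let $j_0$ be the least integer with $c_02^{j_0}\ge D+e^{\sqrt{\ln n}}$.

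**Step 1: joint fit of signal and noise.** For $j_0\le j\le J$, a *candidate* is a pair $(T,u)$ with $\mathrm{pen}_j(T)\le c_02^j$ and $u\in\mathcal V_j(T)$. Let $\hat S_j(u)$ be the block diagonal part of $2^{-j}(Y_j-H_ju)(Y_j-H_ju)^T$. A candidate is *admissible* if $0\prec\hat S_j(u)\preceq1.1\,\hat S_j(u')$ for every candidate $(T',u')$. Let $(\hat T_j,\hat u_j)$ minimize
$$
2^j\ln\det\hat S_j(u)+C_1\mathrm{pen}_j(T) \tag{3.2}
$$
over admissible candidates, and put $\hat S_j=\hat S_j(\hat u_j)$. If there is no minimizer, put $\hat u_j=0$ and $\hat S_j=I$. Ties are broken measurably.

**Step 2: use of the weights in lower bands.** For $j_0\le i\le J$ and $0\le j<i$, let $\tilde u_{ji}\in\mathcal V_j$ have Fourier coefficients $g_m^*\hat S_i^{-1}\check y_m/(g_m^*\hat S_i^{-1}g_m)$. Put
$$
\hat v_{ji}=4^{d_+(i-j)}\max_{m\in B_j}(g_m^*\hat S_i^{-1}g_m)^{-1}. \tag{3.3}
$$
Let $\hat u_{ji}$ minimize $\|\tilde u_{ji}-u\|^2+C_2\hat v_{ji}\,\mathrm{pen}_j(T)$ over $T\subset\Lambda_j$ and $u\in\mathcal V_j(T)$.

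**Step 3: choice of the band that supplies the weights.** Put
$$
\hat f^{(i)}=\sum_{j<i}\hat u_{ji}+\sum_{j=i}^J\hat u_j,\qquad \hat V_i=2^i\sum_{j<i}\hat v_{ji}.
$$
Let $\hat\imath$ be the least $i\in[j_0,J]$ such that $\|\hat f^{(i)}-\hat f^{(i')}\|^2\le C_3\hat V_{i'}$ for all $i<i'\le J$. The estimator is
$$
\hat f_n=\hat f^{(\hat\imath)}\,\mathbb I(\|\hat f^{(\hat\imath)}\|\le n). \tag{3.4}
$$
Apart from $g$ and the groups, it uses only the upper bounds $K$ and $d_+$.

Several ingredients are borrowed. The determinant criterion is due to Box and Draper (1965), and Baraud, Giraud and Huet (2009) studied penalized criteria with an unknown scalar variance. The penalty is of the type used by Birgé and Massart (2001) and Johnstone and Paul (2014). Step 3 follows Lepski (1990). In parametric multi-response regression with independent samples, Jain and Tewari (2015) and Chen and Banerjee (2016) estimate the signal and the noise covariance jointly.

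Below, $c$ and $C$ are positive constants that do not depend on $n,M,D,f$ or $\Sigma$. Constants written $C_K$ depend on $K$ only. All of them may change between occurrences.

## 4 Minimax Lower Bounds for the $L^2$-Risk

Fix $1\le p,q\le\infty$, $A>0$ and $s>1/p'$, where $p'=\min(p,2)$. Put $s'=s+1/2-1/p$ and $s^*=s+1/2-1/p'$. With $b_j=(\langle f,\psi_{jk}\rangle)_k$, the Besov ball is
$$
B^s_{p,q}(A)=\big\{f:\ \big\|(2^{js'}\|b_j\|_p)_{j\ge-1}\big\|_q\le A\big\}.
$$
The information at frequency $m\in B_j$ is $\mathcal I_m=g_m^*S_{\min(j,J)}^{-1}g_m$.

**Assumption B2.** For a given $K'\ge1$, one of the following holds.

*Regular-smooth case.* For a given $\kappa>d_+$ and given positive numbers $\iota_0=n^*,\iota_1,\dots,\iota_J$, which may depend on $n$ and satisfy $\iota_j\le K'\iota_{j+1}$, every $m\in B_j$ obeys
$$
\mathcal I_m\le K'\iota_{\min(j,J)},\qquad g_m^*S_i^{-1}g_m\ge4^{\kappa(i-j)}\iota_i/K'\quad(j\le i\le J). \tag{4.1}
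$$

*Super-smooth case.* For given $\alpha_1,\alpha_2,\beta>0$, a given $n^*$ and all $m$,
$$
n^*e^{-\alpha_1|m|^\beta}/K'\le\mathcal I_m\le K'n^*e^{-\alpha_2|m|^\beta}.
$$

Condition (4.1) says that $\mathcal I_m\asymp\iota_j$ on $B_j$ and that the kernel is smoothing of order greater than $d_+$. Under (1.3), $\mathcal I_m$ is proportional to the quantity $n\tau_1(m,n)$ of BKPS. Their Assumption A2, read with $|m|+2$ in place of $|m|$, then implies B2, provided that their two logarithmic exponents agree in the regular-smooth case.

We assume throughout that, for some $h>0$,
$$
N\ge n^h,\qquad D\le c_0N/4,\qquad n^hD^{2\delta}\le n^*\le n^2. \tag{4.2}
$$
In particular, $j_0\le J$ for large $n$. For the given $g$, let $\mathcal N_n$ be the set of all $\Sigma$ that satisfy B1 and B2 with a common choice of $(S_j)$. We suppose that it is nonempty. For $\mathcal N\subset\mathcal N_n$, put
$$
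R_n(\mathcal N)=\inf_{\tilde f}\ \sup_{\Sigma\in\mathcal N}\ \sup_{f\in B^s_{p,q}(A)}\mathbb E\|\tilde f-f\|^2 .
$$

In the regular-smooth case, define
$$
\sigma_j^2=\iota_j^{-1}\max(1,D2^{-j})^{2\delta}, \tag{4.3}
$$
$$
r_j(a)=\max_{1\le k\le2^j}k\min\Big\{a^24^{-js'}k^{-2/p},\ \sigma_j^2\ln\frac{e2^j}k\Big\},\qquad
\mathcal R_n=\sup_{\|a\|_q\le1}\sum_{j=0}^{J-1}r_j(a_j), \tag{4.4}
$$
where $k$ runs over the integers. Let $\mathcal R_n^0$ be the same expression with $1/\iota_j$ in place of $\sigma_j^2$. Corollary 1 below evaluates both for power laws.

**Theorem 1.** *The following statements hold for large $n$.*

*(i) For every $\Sigma\in\mathcal N_n$, we have $R_n(\{\Sigma\})\ge c\mathcal R_n^0$ in the regular-smooth case, and $R_n(\{\Sigma\})\ge c(\ln n)^{-2s^*/\beta}$ in the super-smooth case.*

*(ii) In the regular-smooth case, let $K\ge2$ and let every group have at least $D/2$ channels. Suppose that, for some real block diagonal $S\succ0$, the matrices $S_j=4^{-jd_-}S$ satisfy (4.1) with $K'/2$ in place of $K'$. Then $R_n(\mathcal N_n)\ge c\mathcal R_n$.*

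The last hypothesis asks that the class contain, with some room in the constants, a noise whose memory parameters all equal $d_-$.

## 5 Minimax Upper Bounds for the $L^2$-Risk

Fix $f\in B^s_{p,q}(A)$ and $\Sigma\in\mathcal N_n$. For $j\le i$, define $v_{ji}$ by (3.3) with $S_i$ in place of $\hat S_i$. Put $\bar{\mathcal I}_j=\max_{m\in B_j}\mathcal I_m$ and
$$
\mathcal E_j(v)=\min_{T\subset\Lambda_j}\big\{\mathrm{dist}^2(\Pi_jf,\mathcal V_j(T))+v\,\mathrm{pen}_j(T)\big\},
$$
$$
\mathfrak a=\sum_{|m|<N/2}e_m^*S_J^{-1}e_m,\qquad \chi_j=\mathfrak a+\bar{\mathcal I}_j\,\mathcal E_j(1/\bar{\mathcal I}_j).
$$
Call a band $j\in[j_0,J]$ *clean* if $\chi_j\le c_02^j$. In a clean band, a sparse fit leaves a residual that consists mostly of noise. The upper bound rests on two lemmas.

**Lemma 2.** *For suitable $c_0$ and $C_1$, with probability at least $1-Cn^{-7}$, every clean band $j$ satisfies*
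$$
S_j/(3K)\preceq\hat S_j\preceq3KS_j,\qquad\|\hat u_j-\Pi_jf\|^2\le C_Kv_{jj}\chi_j,\qquad\mathrm{pen}_j(\hat T_j)\le C_K\chi_j .
$$

**Lemma 3.** *For suitable $C_2$, with probability at least $1-Cn^{-7}$, every clean band $i$ and every $j<i$ satisfy*
$$
\|\hat u_{ji}-\Pi_jf\|^2\le C_K\mathcal E_j(v_{ji})+C_Kv_{ji}(\chi_i-\ln n)_+ .
$$

**Theorem 2.** *In the regular-smooth case, assume that $N^{-2s^*}=o(\mathcal R_n)$. Then, for large $n$, the estimator (3.4) satisfies*
$$
\sup_{\Sigma\in\mathcal N_n}\ \sup_{f\in B^s_{p,q}(A)}\mathbb E\|\hat f_n-f\|^2\le
\begin{cases}C\mathcal R_n&\text{in the regular-smooth case},\\ C(\ln n)^{-2s^*/\beta}&\text{in the super-smooth case}.\end{cases}
$$
*In the regular-smooth case, we also have $R_n(\{\Sigma\})\le C(\mathcal R_n^0+N^{-2s^*})$ for every $\Sigma\in\mathcal N_n$.*

To make the rates explicit, fix $\lambda\in\mathbb R$. For $\mu>0$, put $\gamma=p's^*-\mu(2-p')$ and
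$$
\rho(x,\mu)=\begin{cases}
\big((\ln n)^\lambda/x\big)^{\frac{2s}{2s+2\mu+1}},&\gamma>0\ \text{(dense zone)},\\[2pt]
\big((\ln n)^{1+\lambda}/x\big)^{\frac{s^*}{s^*+\mu}}(\ln n)^{(1-p/q)_+},&\gamma=0\ \text{(critical zone)},\\[2pt]
\big((\ln n)^{1+\lambda}/x\big)^{\frac{s^*}{s^*+\mu}},&\gamma<0\ \text{(sparse zone)}.
\end{cases}
$$

**Corollary 1.** *Let $\iota_j=n^*4^{-\nu j}(j+1)^{-\lambda}$ with $\nu>\delta$, and let $N^{-2s^*}=o(\rho(n^*,\nu))$. Then $R_n(\{\Sigma\})\asymp\rho(n^*,\nu)$ for every $\Sigma\in\mathcal N_n$, and*
$$
\mathcal R_n\asymp\rho(n^*,\nu)+\rho(n^*D^{-2\delta},\nu-\delta). \tag{5.1}
$$
*Under the hypotheses of Theorem 1(ii), this is the exact order of $R_n(\mathcal N_n)$, and $\hat f_n$ attains it.*

**Remark 2.** In the setting (1.3), Corollary 1 closes the logarithmic gap of BKPS. The extra factor in their upper bound is unnecessary in the dense zone and necessary in the critical zone. For known noise and $\lambda=0$, the rate $\rho$ is the sequence-model rate of Johnstone and Paul (2014). What is new here is its attainment with unknown multichannel noise, and the second term of (5.1) with its lower bound.

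## 6 Illustrative Examples

In Examples 1–3, we assume (4.2) and the condition on $N^{-2s^*}$.

**Example 1 (independent channels).** Take the independent channels of Section 2. Let the kernel of channel $l$ have Fourier coefficients of order $(1+|m|)^{-\nu_l}$, uniformly in $l$, where $d_+<\kappa\le\nu_l\le C$. By Lemma 1, condition (4.1) holds with
$$
\iota_j=\sum_{l=1}^M\varsigma_l^{-2}N^{1-2d_l}4^{-(\nu_l-d_l)j}.
$$
Since $D=1$, we have $\mathcal R_n=\mathcal R_n^0$. Thus $\hat f_n$ attains the exact known-covariance rate without knowing any $\varsigma_l$ or $d_l$, even when $M\gg N$.

If $\varsigma_l=1$, $d_l=d$ and $\nu_l=\nu_0$, the rate is $\rho(nN^{-2d},\nu_0-d)$ with $\lambda=0$. For $d>0$, it is polynomially faster than the rate $\rho(nN^{-2d},\nu_0)$ that corresponds to Assumption A1.

**Example 2 (a common disturbance).** Let two channels share a kernel with coefficients of order $(1+|m|)^{-\nu}$. Let their errors be independent white noises plus $w_1\eta_\tau$ and $w_2\eta_\tau$. Here $\eta$ has memory parameter $d<\nu$, and $w_1\ne w_2$ are fixed, nonzero and unknown.

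Then $\mathsf S(\omega)=I+\omega^{-2d}ww^T$. The vector $\mathbf 1$ has a nonzero component orthogonal to $w$, so $\mathbf 1^T\mathsf S(\omega)^{-1}\mathbf 1\asymp1$ and $\iota_j=N4^{-\nu j}$. For $p\ge2$, the estimator attains the white-noise rate $N^{-2s/(2s+2\nu+1)}$. Independent channels with the same marginal laws allow only $N^{-2s(1-2d)/(2s+2\nu+1-2d)}$.

**Example 3 (many dependent channels).** Let $D=M\asymp n^\theta$ with $0<\theta<1/2$, and let $g_m=(1+|m|)^{-\nu}\mathbf 1$. Take $d_-=0$, $0<d_+=d<\nu$, $\iota_j=n4^{-\nu j}$, $p\ge2$, and $K,K'$ large. Theorem 1(ii) applies with $S=I/N$, and
$$
R_n(\mathcal N_n)\asymp\begin{cases}n^{-\frac{2s}{2s+2\nu+1}},&\theta\le\frac1{2s+2\nu+1},\\[2pt] n^{-\frac{2s(1-2d\theta)}{2s+2\nu+1-2d}},&\theta>\frac1{2s+2\nu+1}.\end{cases}
$$
For any single known $\Sigma\in\mathcal N_n$, the first rate holds over the whole range of $\theta$.

**Example 4 (the role of two conditions).** Keep the kernel and the class of Example 3, but let $D=M$ be arbitrary.

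Some condition on $N^{-2s^*}$ is needed. The function $cN^{-s}(\cos2\pi Nx-(1+N)^{-\nu})$ lies in the Besov ball for small $c$, and its blurred version vanishes on the grid. The minimax risk is therefore at least $cN^{-2s}$, however large $M$ is. This restriction does not appear in BKPS, whose Fourier model omits $e_m$.

The condition $D\le c_0N/4$ is sharp up to its constant. Let $M>N$, and rotate the channels so that only the first carries signal. Use the errors $(\xi'+w^T\xi'',\xi'')$, where the $1\times N$ and $(M-1)\times N$ arrays $\xi'$ and $\xi''$ have independent standard normal entries. These errors belong to $\mathcal N_n$ for every $w$. Under the prior $w\sim N(0,t^2I)$, the first channel has conditional covariance $I+t^2\xi''^T\xi''$. Since $\xi''$ has rank $N$, the Kullback divergence between $f=0$ and $f=A$ tends to zero as $t\to\infty$. Hence $R_n(\mathcal N_n)\ge c$.

## 7 Discussion

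Formula (4.3) has a simple interpretation. About $D$ Fourier coefficients are needed to learn how to combine $D$ dependent channels, as in the sample-size rule of Reed, Mallett and Brennan (1974) for sensor arrays. A band with $2^j<D$ must therefore borrow its weights from frequencies near $D$. Between the two bands, the shape of the spectral matrix may change by the factor $(D2^{-j})^{2\delta}$. Theorem 1(ii) shows that no procedure avoids this factor.

The results have some limits. The errors are Gaussian, the bounds $K$ and $d_+$ are known, and we give no polynomial-time algorithm for (3.4). A conservative choice of $d_+$ below $\min(\kappa,1/2)$ affects only the factor $\max(1,D2^{-j})^{2\delta}$ in (4.3). The least favorable errors in Theorem 1(ii) are periodic stationary sequences, and we have not proved that bound for the smaller class (2.1). Kernels whose information oscillates strongly within a band, such as a single box-car, do not satisfy B2.

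## 8 Proofs

### 8.1 Proof of the Statement in Section 2

**Proof of Lemma 1.** In this proof only, include $m=N/2$ in $B_J$. Put $\omega_m=2\pi m/N$, $\mathsf S_j=\mathsf S(\pi2^{j-J})$ and $\mathcal D(\omega)=N^{-1}\sum_\tau e^{-\mathrm i\tau\omega}$. Extend $\mathsf S$ evenly. For $x_1,\dots,x_N\in\mathbb R^M$, let
$$
P(\omega)=\sum_\tau x_\tau e^{-\mathrm i\tau\omega}=\sum_{j=0}^JP_j(\omega),\qquad P_j(\omega)=\sum_{m\in B_j}P(\omega_m)\mathcal D(\omega-\omega_m).
$$
Write $\|P\|_W^2=\int_{-\pi}^\pi P^*WP$. The variable $\sum_\tau x_\tau^T\xi_\tau=\sum_mP(\omega_m)^*z_m$ has variance $\|P\|_F^2$, where $F$ here denotes the spectral density. The translates of $\mathcal D$ are orthogonal, so
$$
\|P_j\|^2_{\mathsf S_j}=2\pi\sum_{m\in B_j}P(\omega_m)^*S_jP(\omega_m).
$$
It therefore suffices to prove $\|P\|_{\mathsf S}^2\asymp\sum_j\|P_j\|^2_{\mathsf S_j}$, with constants depending only on $d_+$.

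For every integer $i\le J$, let $U_i=\{\omega:\pi2^{i-1-J}<|\omega|\le\pi2^{i-J}\}$. On $[-\pi,\pi]$ we have $|\mathcal D(\omega)|\le\min(1,\pi/(N|\omega|))$. Hence $|\mathcal D(\omega-\omega_m)|\le2^{1-\max(i,j)}$ when $\omega\in U_i$, $m\in B_j$ and $|i-j|\ge2$. The Cauchy–Schwarz inequality gives, for every constant matrix $W\succ0$,
$$
\int_{U_i}P_j^*WP_j\le C2^{i+j-2\max(i,j)}\|P_j\|_W^2=C2^{-|i-j|}\|P_j\|^2_W .
$$
This bound is trivial for $|i-j|\le1$.

On $U_i$, condition (2.1) gives $\mathsf S^{\pm1}\preceq2\cdot4^{d_+|i-j|}\mathsf S_j^{\pm1}$. Since $d_+<1/2$, Young's convolution inequality yields
$$
\|P\|^2_{\mathsf S^{\pm1}}\le C\sum_i\Big(\sum_j2^{-(1/2-d_+)|i-j|}\|P_j\|_{\mathsf S_j^{\pm1}}\Big)^2\le C\sum_j\|P_j\|^2_{\mathsf S_j^{\pm1}}.
$$
The plus sign gives the upper bound. For the lower bound, apply the minus sign to $\tilde P=\sum_j\mathsf S_jP_j$:
$$
\sum_j\|P_j\|_{\mathsf S_j}^2=\int P^*\tilde P\le\|P\|_{\mathsf S}\|\tilde P\|_{\mathsf S^{-1}}\le C\|P\|_{\mathsf S}\Big(\sum_j\|P_j\|^2_{\mathsf S_j}\Big)^{1/2}.\qquad\Box
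$$

### 8.2 Proof of the Minimax Lower Bounds

We first record some facts about the regular-smooth case. By (1.2) and (4.1),
$$
\iota_j\ge c\,4^{(\kappa-d_+)(i-j)}\iota_i\qquad(j\le i\le J). \tag{8.1}
$$
Thus $\sigma_j\asymp\sigma_{j+1}$ and $\sigma_j^2\le C4^{\delta(i-j)}\sigma_i^2$. Since $2\delta<1$,
$$
\sum_{j\le i}r_j(a_j)\le\sum_{j\le i}2^j\sigma_j^2\le C2^i\sigma_i^2. \tag{8.2}
$$
Also, $\sigma_j^2\le(K')^jn^{-h}$. We can therefore fix $h'>0$ so small that $j_1=\lfloor h'\log_2n\rfloor$ satisfies $j_1<J$ and $2^{j_1}\sigma_{j_1}^2\le4^{-j_1s}$ for large $n$. Taking $k=2^{j_1}$ in (4.4) gives
$$
r_{j_1}(1)=2^{j_1}\sigma_{j_1}^2. \tag{8.3}
$$
Hence restricting the sum in (4.4) to $j\ge j_1$ does not change its order. The same statements hold for $\mathcal R_n^0$.

**A general bound.** Put a prior on $\Sigma$ that gives $\mathcal N$ probability at least $3/4$. Let $\bar P_f$ be the resulting law of the data. Suppose that
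$$
\mathrm{KL}(\bar P_f,\bar P_{f'})\le C\sum_{j\le J}\sigma_j^{-2}\|\Pi_j(f-f')\|^2\qquad\text{for all }f,f'\in\textstyle\bigoplus_{j\le J}\mathcal V_j. \tag{8.4}
$$
We claim that $R_n(\mathcal N)\ge c\mathcal R_n$.

Fix $a$ with $\|a\|_q\le1$. For $j_1\le j<J$, let $k_j$ attain the maximum in (4.4), and write $r_j(a_j)=k_jt_j^2$. Let $k_j'$ be the largest power of two not exceeding $\min(k_j,2^{j-4})$, so that $k_j'\ge k_j/32$. Divide the wavelets of level $j$ into $k_j'$ cells of size $Q_j=2^j/k_j'\ge16$. Then $t_j^2\le2\sigma_j^2\ln Q_j$.

In each cell, choose one wavelet uniformly at random, independently of the other cells and of $\Sigma$. Give it the coefficient $c't_j$, and set all other coefficients to zero. For $c'\le A$, the resulting function lies in $B^s_{p,q}(A)$.

Condition on the choices in all cells but one. For small $c'$, (8.4) bounds the pairwise divergences of the remaining $Q_j$ laws by $\frac14\ln Q_j$. By Fano's inequality, any rule identifies the wrong wavelet with probability at least $1-\frac14-\ln2/\ln Q_j\ge\frac12$. So, with probability at least $1/4$, the rule errs and $\Sigma\in\mathcal N$.

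Apply this to the rule that picks the alternative nearest to a given estimator. A wrong choice forces a squared error of at least $(c't_j)^2/2$ in that cell. Summing over cells gives $R_n(\mathcal N)\ge c\sum_{j\ge j_1}k_jt_j^2$. The supremum over $a$ proves the claim.

**Known covariance: proof of Theorem 1(i).** Functions in $\bigoplus_{j\le J}\mathcal V_j$ produce no aliasing. For them, B1 gives
$$
\mathrm{KL}(P_f,P_{f'})\le\frac K2\sum_m\mathcal I_m|f_m-f_m'|^2 .
$$
In the regular-smooth case, this is (8.4) with $1/\iota_j$ in place of $\sigma_j^2$, and the preceding argument applies.

In the super-smooth case, let $j$ be the least integer with $\alpha_2(2^j/3)^\beta\ge3\ln n$. Take $f=A2^{-js'}\psi_{j0}$ if $p\le2$, and $f=A2^{-j(s+1/2)}\sum_k\psi_{jk}$ otherwise. Then $\|f\|^2\asymp(\ln n)^{-2s^*/\beta}$ and $\mathrm{KL}(P_f,P_0)\le C/n$. The two-point bound completes the proof. $\Box$

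**Unknown covariance: proof of Theorem 1(ii).** If $\delta=0$ or $D\le2^{j_1}$, then $\sigma_j^2=1/\iota_j$ for $j\ge j_1$, and part (i) suffices. So assume $\delta>0$ and $D>2^{j_1}$. After a block diagonal change of coordinates, $S=I$.

Define $j_*$ by $2^{j_*}\le D/8<2^{j_*+1}$, and put $k=2^{j_*}-1$ and $\ell_j=2^{\delta(j_*-j)_+}$. The bands $j<j_*$ have $k$ columns in total. We make the following construction independently in each group $G$.

Choose orthonormal coordinates in $\mathbb R^G$ whose first $k$ axes span a space containing the $G$-components of $\mathrm{Re}\,g_m$ and $\mathrm{Im}\,g_m$ for all $m$ in these bands. The remaining dimension is $k'=|G|-k\ge3D/8\ge3(k+1)$. Let $\Theta$ be a $k\times k'$ matrix with independent $N(0,1/(144k'))$ entries, and put
$$
U=\begin{pmatrix}I&\Theta\\0&I\end{pmatrix},\qquad L_j=\begin{pmatrix}I&0\\0&\ell_jI\end{pmatrix}.
$$
With independent standard Gaussian matrices $W_j$, define the noise in the group by
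$$
Z_j=2^{-jd_-}UL_jU^{-1}W_j=2^{-jd_-}\begin{pmatrix}I&(\ell_j-1)\Theta\\0&\ell_jI\end{pmatrix}W_j .
$$
Let $z_{N/2}\sim N(0,4^{-Jd_-}I)$ be independent of the rest.

*Membership in $\mathcal N_n$.* The Gaussian operator norm bound gives $\mathbb P(\|\Theta\|>1/3)\le e^{-2k'}$. Since $k'\ge cn^{h'}$, we have $\|\Theta\|\le1/3$ in all groups with probability tending to one. On this event $\|U^{\pm1}\|^2\le2$, so B1 holds with $S_j^\Theta=4^{-jd_-}UL_j^2U^T$.

If $m\in B_j$ and $j\le i<j_*$, then $L_i^{-1}U^{-1}g_m=g_m$. Replacing $S_i$ by $S_i^\Theta$ therefore leaves $g_m^*S_i^{-1}g_m$ unchanged. If $i\ge j_*$, then $L_i=I$, and this quantity changes by a factor of at most 2. Hence (4.1) holds.

*The divergence.* The bands $j\ge j_*$ do not involve $\Theta$ and are independent of the lower bands. They contribute at most $C\sum_{j\ge j_*}\iota_j\|\Pi_j(f-f')\|^2$.

Multiply each band $j<j_*$ by $2^{jd_-}$ and join their columns. The last $k'$ rows carry no signal. They reveal the corresponding $k'\times k$ part $W$ of $(W_j)_{j<j_*}$. Let $L$ be the $k\times k$ diagonal matrix with entry $\ell_j$ for each column of band $j$. Given $W$, and after integrating out $\Theta$, the first $k$ rows are independent Gaussian vectors with covariance
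$$
I+X,\qquad X=\frac{(L-I)W^TW(L-I)}{144k'}.
$$
Let $w$ be the difference between the means of one row under $f$ and $f'$, and put $w_1=L^{-1}w$. Since $w=w_1+(L-I)w_1$,
$$
w^T(I+X)^{-1}w\le2\|w_1\|^2+288k'\,w_1^T(W^TW)^{-1}w_1 .
$$
The inverse Wishart mean is $\mathbb E(W^TW)^{-1}=I/(k'-k-1)$. The right-hand side therefore has expectation at most $C\|w_1\|^2$. Summing over rows and groups, the chain rule gives
$$
\mathrm{KL}(\bar P_f,\bar P_{f'})\le C\sum_{j\le J}\ell_j^{-2}\iota_j\|\Pi_j(f-f')\|^2 .
$$
Since $\ell_j^2/\iota_j\asymp\sigma_j^2$, this is (8.4). $\Box$

### 8.3 Proof of the Minimax Upper Bounds

We begin with three auxiliary lemmas. The first combines the random separation argument of Dudley (1978) with Theorem 3 of Warren (1968). That theorem states that $r\ge l$ real polynomials of degree at most two in $l$ variables have at most $(8er/l)^l$ sign vectors in $\{-1,1\}^r$. Related covering bounds appear in Zhang and Kileel (2023).

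**Lemma 4.** *Let $Z$ be a centered Gaussian $k\times L$ matrix whose entries have joint covariance $\preceq KI$. Let $\phi:\mathbb R^k\times\mathbb R^{k'}\to\mathbb R^L$ be bilinear. With probability at least $1-e^{-x}$, every $w$ in the range of $\phi$ satisfies $\|Zw\|^2\le C_K(k+k'+x)\|w\|^2$.*

**Proof.** Put $l=k+k'$. The range is a cone; let $\mathcal C$ be the set of its unit vectors. Take $P\ge2$ points of $\mathcal C$ at mutual distances at least $\epsilon$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\epsilon/\pi$. By a union bound, some $r=l+\lceil2\pi\epsilon^{-1}\ln P\rceil$ hyperplanes avoid all the points and separate all pairs.

Linear functionals of $\phi$ are quadratic polynomials in $l$ variables. By Warren's theorem, $t=P^{1/l}$ satisfies
$$
t\le8e(2+2\pi\epsilon^{-1}\ln t)\le C\sqrt t/\epsilon .
$$
Hence $P\le(C/\epsilon)^{2l}$.

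For unit vectors $b$ and $w\in\mathcal C$, the increments of the process $b^TZw$ have standard deviation at most $\sqrt K(\|b-b'\|+\|w-w'\|)$. The entropy integral bounds its expected supremum by $C\sqrt{Kl}$. Gaussian concentration completes the proof. $\Box$

The next lemma replaces sample splitting, which is unavailable because different frequencies may be dependent.

**Lemma 5.** *Let $\zeta$ be a centered Gaussian vector with covariance $\preceq KI$. Let $\Psi$ be an odd, $b$-Lipschitz map from a closed symmetric set $\mathcal O$ into a Euclidean space. For a subspace $W$ of that space, with orthogonal projection $\mathrm{pr}_W$,*
$$
\mathbb P\big(\zeta\in\mathcal O,\ \|\mathrm{pr}_W\Psi(\zeta)\|^2>8Kb^2(2\dim W+x)\big)\le e^{-x}.
$$

**Proof.** For a unit vector $w$, extend $\langle w,\Psi\rangle$ to a $b$-Lipschitz function $\varphi$ on the whole space. Then $(\varphi(z)-\varphi(-z))/2$ is an odd $b$-Lipschitz extension. Its value at $\zeta$ has mean zero, so it exceeds $t$ with probability at most $e^{-t^2/(2Kb^2)}$. Take a union bound over a $1/2$-net of the unit sphere of $W$ with at most $5^{\dim W}$ points. $\Box$

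**Lemma 6.** *Let $a\ge1$, $x\ge0$ and $w\ge4a$. Suppose that two triples $(\hat T,\hat\Delta,\hat\Phi)$ and $(T^0,\Delta^0,\Phi^0)$ both satisfy*
$$
a^{-1}\|\Delta\|^2-a(\mathrm{pen}_j(T)+\ln n+x)\le\Phi\le a\|\Delta\|^2+a(\mathrm{pen}_j(T)+\ln n+x).
$$
*Suppose also that $\hat\Phi+w\,\mathrm{pen}_j(\hat T)\le\Phi^0+w\,\mathrm{pen}_j(T^0)$, and that $\hat\Delta=\Delta^0$ if both sets are empty. Then*
$$
a^{-1}\|\hat\Delta\|^2+a\,\mathrm{pen}_j(\hat T)\le a\|\Delta^0\|^2+(w+3a)\,\mathrm{pen}_j(T^0)+2ax .
$$

**Proof.** The claim is trivial if both sets are empty. Otherwise $\ln n\le\mathrm{pen}_j(\hat T)+\mathrm{pen}_j(T^0)$, and the claim follows by combining the assumed inequalities. $\Box$

We apply Lemmas 4 and 5 with $x=2\,\mathrm{pen}_j(T)+10\ln n$, or with $x=10\ln n$ when no set $T$ is involved. We have $\sum_Te^{-2\mathrm{pen}_j(T)}\le2$. There are at most $n$ groups and at most $n^2$ pairs of bands, so the exceptional events have total probability $O(n^{-7})$. We also use repeatedly that $D+\ln n\le c_02^{j_0}$.

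**Proof of Lemma 2.** Fix a clean band $j$ and put $L=2^j$. Step 1 is equivariant under invertible block diagonal transformations of the channels, so we may take $S_j=I$. Write $Z=Z_j$. Let $\Omega$ be the block diagonal part of $ZZ^T/L$. A subscript $G$ denotes the rows, or the diagonal block, of a group.

For a candidate $(T,u)$, we have $Y_j-H_ju=Z+\Delta$, where
$$
\Delta=\mathbb EY_j-H_ju\in W_T:=\mathrm{span}(\mathbb EY_j,\,H_j\mathcal V_j(T)),\qquad\dim W_T\le|T|+1.
$$

*Three events.* For small $c_0$, the following hold outside the exceptional events, for all $G$, all $T$ with $\mathrm{pen}_j(T)\le c_0L$, all $\Delta\in W_T$ and all $b\in\mathbb R^G$:
$$
I/(2K)\preceq\Omega\preceq2KI, \tag{8.5}
$$
$$
\|Z_G\Delta_G^Tb\|^2\le\frac L{200K}\|\Delta_G^Tb\|^2, \tag{8.6}
$$
$$
\langle\Omega^{-1}Z,\Delta\rangle^2\le C_K(\mathrm{pen}_j(T)+\ln n)\|\Delta\|_F^2. \tag{8.7}
$$

For (8.5), note that $I/K\preceq\mathbb E\Omega_G\preceq KI$. Bernstein's inequality for Gaussian quadratic forms and a $1/4$-net give
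$$
\mathbb P\big(\|\Omega_G-\mathbb E\Omega_G\|>1/(2K)\big)\le2\cdot9^De^{-L/C_K}\le n^{-10}.
$$
For (8.6), apply Lemma 4 to $(b,\Delta)\mapsto\Delta_G^Tb$, noting that $D+\dim W_T+x\le14c_0L$.

For (8.7), consider the symmetric set of matrices $Z$ that satisfy (8.5). On this set $\|Z_G\|^2\le2KL$, so any two of its points obey
$$
\|\Omega^{-1}-\tilde\Omega^{-1}\|_F\le C_KL^{-1/2}\|Z-\tilde Z\|_F. \tag{8.8}
$$
Working group by group, we see that the odd map $Z\mapsto\Omega^{-1}Z$ is $C_K$-Lipschitz there. Lemma 5 gives (8.7).

*Admissible candidates.* For a candidate and a group, put
$$
Q=(L\Omega_G)^{-1/2}Z_G,\qquad X=(L\Omega_G)^{-1/2}\Delta_G,\qquad E=QX^T+XQ^T+XX^T .
$$
Then $\hat S_j(u)_G=\Omega_G^{1/2}(I+E)\Omega_G^{1/2}$. By (8.5) and (8.6), $\|QX^Tb\|\le\|X^Tb\|/10$ for all $b$. For a unit vector $b$ and $t=\|X^Tb\|$, it follows that
$$
t^2-t/5\le b^TEb\le t^2+t/5. \tag{8.9}
$$
In particular, $I+E\succeq0.99I$ for every candidate.

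Let $(T^0,u^0)$ attain the minimum in the definition of $\chi_j$. It is a candidate because the band is clean. Since $S_j\succeq S_J$, we have $\|[e]_j\|_F^2\le\mathfrak a$, and hence $\|\Delta^0\|_F^2\le2\chi_j$. If $c_0\le1/(400K)$, this candidate has $\|X\|\le1/10$ and $I+E\preceq1.03I$ in every group. It is admissible, because $1.03<1.1\cdot0.99$.

Every admissible candidate therefore has $I+E\preceq1.133I$. By (8.9), it has $\|X\|\le1/2$. As $H_j$ is injective, the admissible set is compact, and (3.2) has a minimizer. The bounds on $I+E$ and (8.5) give the first assertion of the lemma.

*The criterion.* For an admissible candidate,
$$
\|E\|_F\le2\|QX^T\|_F+\|X\|\,\|X\|_F\le0.7\|X\|_F .
$$
Use $t-t^2\le\ln(1+t)\le t$, valid for $t\ge-1/2$, to obtain
$$
2\,\mathrm{tr}(QX^T)+\tfrac12\|X\|_F^2\le\ln\det(I+E)\le2\,\mathrm{tr}(QX^T)+\|X\|_F^2 .
$$
Put $\Phi=L\ln\det\hat S_j(u)-L\ln\det\Omega$. Summing over groups gives
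$$
\frac{\|\Delta\|_F^2}{4K}\le\Phi-2\langle\Omega^{-1}Z,\Delta\rangle\le2K\|\Delta\|_F^2 .
$$
By (8.7), Lemma 6 applies with the Frobenius norm, $a=C_K$, $x=0$ and $w=C_1=4a$. It yields
$$
\|\hat\Delta\|_F^2+\mathrm{pen}_j(\hat T_j)\le C_K\chi_j .
$$
Finally,
$$
\|\hat u_j-\Pi_jf\|^2\le v_{jj}\|H_j(\hat u_j-\Pi_jf)\|_F^2\le2v_{jj}(\|\hat\Delta\|_F^2+\mathfrak a)\le C_Kv_{jj}\chi_j .
$$
For later use, the bound on $\|E\|_F$ also gives
$$
2^j\|\hat S_j^{-1}-\Omega^{-1}\|_F^2\le C_K\chi_j.\qquad\Box \tag{8.10}
$$

**Proof of Lemma 3.** Fix a clean band $i$ and $j<i$. Take $S_i=I$, define $\Omega$ from $Z_i$ as above, and work on the event of Lemma 2. Put $v=v_{ji}$, $z'_m=2^{-d_+(i-j)}z_m$ and $Z'=[z']_j$. By B1, the pair $(Z_i,Z')$ has covariance $\preceq KI$. Lemma 4, with $\phi(b,w)=b_1w$, gives
$$
\max_G\|Z_G'\|^2\le C_K2^i. \tag{8.11}
$$

For a real block diagonal $P$ with $I/(3K)\preceq P\preceq3KI$, define $\Upsilon(P,Z')$ and $\Gamma(P,Z')$ in $\mathcal V_j$ by their Fourier coefficients
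$$
\Upsilon_m=\frac{g_m^*Pz_m'}{\|g_m\|},\qquad
\Gamma_m=\frac{g_m^*Pz_m}{g_m^*Pg_m}=\frac{2^{d_+(i-j)}}{\|g_m\|}\cdot\frac{\|g_m\|^2}{g_m^*Pg_m}\cdot\Upsilon_m .
$$
In the last product, the first factor is at most $\sqrt v$. The second is at most $3K$ and is $9K^2$-Lipschitz in $P$.

If $Z'$ satisfies (8.11), block diagonality gives
$$
\|\Upsilon(P,Z')-\Upsilon(\tilde P,\tilde Z')\|\le\|PZ'-\tilde P\tilde Z'\|_F\le C_K\big(\|Z'-\tilde Z'\|_F+2^{i/2}\|P-\tilde P\|_F\big).
$$
By (8.8), the odd map $(Z_i,Z')\mapsto\Upsilon(\Omega^{-1},Z')$ is therefore $C_K$-Lipschitz on the set defined by (8.5) and (8.11). Lemma 5, with $W=\mathcal V_j$, gives
$$
\|\Upsilon(\Omega^{-1},Z')\|^2\le C_K2^i. \tag{8.12}
$$

Let $\mathcal O$ be the closed symmetric set defined by (8.5), (8.11) and (8.12). For $(Z_i,Z')\in\mathcal O$, the product formula for $\Gamma_m$ yields
$$
\|\Gamma(\Omega^{-1},Z')-\Gamma(\tilde P,\tilde Z')\|\le C_K\sqrt v\,\big(\|Z'-\tilde Z'\|_F+2^{i/2}\|\Omega^{-1}-\tilde P\|_F\big). \tag{8.13}
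$$
With (8.8), this shows that $\Gamma(\Omega^{-1},Z')$ is odd and $C_K\sqrt v$-Lipschitz on $\mathcal O$. Apply Lemma 5 to it for each of the spaces $\mathrm{span}(\Pi_jf,\mathcal V_j(T))$.

The error $\varepsilon=\tilde u_{ji}-\Pi_jf$ equals $\Gamma(\hat S_i^{-1},Z')$ plus an aliasing term of squared norm at most $C_Kv\mathfrak a$. By (8.10) and (8.13),
$$
\|\varepsilon-\Gamma(\Omega^{-1},Z')\|^2\le C_Kv\chi_i .
$$
Hence, for all $T$ and all $\Delta=\Pi_jf-u$ with $u\in\mathcal V_j(T)$,
$$
\langle\varepsilon,\Delta\rangle^2\le C_Kv\big(\mathrm{pen}_j(T)+\ln n+(\chi_i-\ln n)_+\big)\|\Delta\|^2 .
$$
Now $\|\tilde u_{ji}-u\|^2-\|\varepsilon\|^2=\|\Delta\|^2+2\langle\varepsilon,\Delta\rangle$, and $\hat v_{ji}/v\in[1/(3K),3K]$. Divide the criterion of Step 2 by $v$. For large $C_2$, Lemma 6 applies to $\Delta/\sqrt v$ with $x=(\chi_i-\ln n)_+$ and $w=C_2\hat v_{ji}/v$. Comparison with the pair that attains $\mathcal E_j(v)$ proves the lemma. $\Box$

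**Proof of Theorem 2.** We work on the event where Lemmas 2 and 3 hold, and treat its complement at the end.

*Aliasing.* On the Besov ball, $\|\Pi_jf\|\le C2^{-js^*}$. For $j>J$, a residue class modulo $N$ meets $B_j$ in at most $2^{j-J}$ points. Since $s^*>1/2$, the Minkowski and Cauchy–Schwarz inequalities give
$$
\mathfrak a\le\sup_{|m|>N/2}\mathcal I_m\cdot\Big(\sum_{j>J}2^{(j-J)/2}\|\Pi_jf\|\Big)^2\le CN^{-2s^*}\sup_{|m|>N/2}\mathcal I_m. \tag{8.14}
$$

*The top band is clean.* In the regular-smooth case, take $T=\emptyset$ in the definition of $\chi_J$. By (8.14) and (8.2),
$$
\chi_J\le C\iota_JN^{-2s^*}=o(\iota_J\mathcal R_n)=o(2^J).
$$
In the super-smooth case, $\chi_j\le Cn^2\exp(-\alpha_22^{(j_0-1)\beta})=o(1)$ for all $j\ge j_0$. In both cases, let $i^*\ge j_0$ be the least index such that all the bands $i^*,\dots,J$ are clean.

*The choice made in Step 3.* Put $V_i=2^i\sum_{j<i}v_{ji}$. By (1.2), $v_{ji}$ is nondecreasing in $i$. Let $i^*\le i\le i'\le J$. Lemma 2, and Lemma 3 with the choice $T=\Lambda_j$, give
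$$
\sum_{j<i'}\|\Pi_j(\hat f^{(i)}-f)\|^2\le C_K\Big(2^i\sum_{j<i}v_{ji}+\sum_{i\le j<i'}2^jv_{jj}\Big)\le C_KV_{i'} .
$$
The estimators $\hat f^{(i^*)}$ and $\hat f^{(i')}$ agree in the bands $j\ge i'$. Moreover, $\hat V_{i'}/V_{i'}\in[1/(3K),3K]$. For large $C_3$, it follows that $\hat\imath\le i^*$ and
$$
\|\hat f^{(\hat\imath)}-\hat f^{(i^*)}\|^2\le C_KV_{i^*}.
$$

*The regular-smooth case.* By (4.1), $v_{ji}\le K'4^{-(\kappa-d_+)(i-j)}/\iota_i$, so $\sum_{j\le i}v_{ji}\le C/\iota_i$. By (1.2), we also have $v_{ji}\le K'4^{\delta(i-j)}/\iota_j$. Put $\bar\sigma_j^2=4^{\delta(j_0-j)_+}/\iota_j$.

If $i^*=j_0$, then $\hat\imath=j_0$, and Lemmas 2 and 3 give
$$
\|\hat f^{(\hat\imath)}-f\|^2\le C\sum_{j<j_0}\mathcal E_j(\bar\sigma_j^2)+C\sum_{j=j_0}^J\frac{\chi_j}{\iota_j}+CN^{-2s^*}. \tag{8.15}
$$
If $i^*>j_0$, the band $i^*-1$ is not clean. Then $V_{i^*}\le C2^{i^*}/\iota_{i^*}\le C\chi_{i^*-1}/\iota_{i^*-1}$, and (8.15) holds again.

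Next, $\chi_j/\iota_j\le\mathfrak a/\iota_j+C\mathcal E_j(1/\iota_j)$. By (8.1) and (8.14), $\sum_j\mathfrak a/\iota_j\le CN^{-2s^*}$. Therefore
$$
\|\hat f^{(\hat\imath)}-f\|^2\le C\sum_{j=0}^J\mathcal E_j(\bar\sigma_j^2)+CN^{-2s^*}. \tag{8.16}
$$

It remains to bound this sum. Since $2^{j_0}\le C(D+2^{j_1})$, we have $\bar\sigma_j\le C\sigma_j$ for $j\ge j_1$. For $j\le j_1$, take $T=\Lambda_j$. By (8.3) and $2\delta<1$, these bands contribute at most
$$
C\sigma_{j_1}^2\sum_{j\le j_1}4^{\delta(j_1-j)}(2^j+\ln n)\le C2^{j_1}\sigma_{j_1}^2\le C\mathcal R_n .
$$

For $j_1\le j<J$, put $a_j=2^{js'}\|b_j\|_p$. We claim that there is a set $T_j'$ of $k_j\ge0$ wavelets of level $j$ with
$$
\sum_{k:\,\psi_{jk}\notin T_j'}b_{jk}^2+\sigma_j^2k_j\ln(e2^j/k_j)\le2r_j(a_j). \tag{8.17}
$$
For $p\ge2$, keep either all the coefficients or none.

For $p<2$, let $k_j$ be the largest $k\le2^j$ with $\sigma_j^2k\ln(e2^j/k)\le\|b_j\|_p^2k^{1-2/p}$, or zero if there is none. Keep the $k_j$ largest coefficients. The second term of (8.17) is then at most $r_j(a_j)$. If $k_j<2^j$, the first term is at most $\|b_j\|_p^2(k_j+1)^{1-2/p}$, which is at most $r_j(a_j)$ by the maximality of $k_j$. This proves (8.17).

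Put $T_J'=T_{J+1}'=\emptyset$. In a band $j>j_1$, use $T=T_{j-1}'\cup T_j'\cup T_{j+1}'$. Since $\ln n\le Cj_1$,
$$
\mathrm{pen}_j(T)\le C\sum_{|j'-j|\le1}k_{j'}\ln(e2^{j'}/k_{j'}).
$$
These bands thus contribute at most $C\sum_jr_j(a_j)+CN^{-2s^*}$. As $\|a\|_q\le A$, the right-hand side of (8.16) is at most $C\mathcal R_n$.

*The super-smooth case.* Here $\hat\imath=i^*=j_0$. Since $\chi_j=o(1)$, Lemma 2 forces $\hat T_j=\emptyset$ for all $j\ge j_0$. For $j<j_0$, Lemma 3 bounds the squared error in band $j$ by
$$
C\min\big\{\|\Pi_jf\|^2,\ v_{jj_0}(2^j+\ln n)\big\}.
$$
By (1.2) and (4.2), $v_{jj_0}\le n^{-h+o(1)}\exp(\alpha_12^{j\beta})$. Use the second term of the minimum when $\alpha_12^{j\beta}\le(h/2)\ln n$, and the first term otherwise. The total is at most $C(\ln n)^{-2s^*/\beta}$.

*Passing to expectations.* On the event considered, $\|\hat f^{(\hat\imath)}\|\le C$, so the truncation in (3.4) is inactive for large $n$. On its complement the loss is at most $Cn^2$, which adds $O(n^{-5})$ to the risk. This is negligible in both cases, since $\mathcal R_n\ge\mathcal R_n^0\ge n^{-2}$.

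*Known covariance.* Apply Step 2 in every band $j\le J$, with $i=j$ and $\hat S_j=S_j$. Sum the results and truncate as in (3.4). In the proof of Lemma 3, $\varepsilon$ is now the linear, $\sqrt v$-Lipschitz function $\Gamma(I,Z')$ plus the aliasing term. Lemmas 5 and 6 bound the squared error in band $j$ by $C\mathcal E_j(v_{jj})+Cv_{jj}\mathfrak a$. Hence (8.16) holds with $1/\iota_j$ in place of $\bar\sigma_j^2$. The same summation gives the bound $C(\mathcal R_n^0+N^{-2s^*})$. $\Box$

**Proof of Corollary 1.** The variance (4.3) is the maximum of two sequences of the form $x^{-1}4^{\mu j}(j+1)^\lambda$, with $(x,\mu)=(n^*,\nu)$ and $(x,\mu)=(n^*D^{-2\delta},\nu-\delta)$. Since $r_j$ is monotone in $\sigma_j$, it is the maximum of the two corresponding functions. The levels $j\ge J$ would add only $O(N^{-2s^*})$ to (4.4). It thus suffices to show, for one such sequence with $n^h\le x\le n^2$, that
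$$
\sup_{\|a\|_q\le1}\sum_{j\ge0}r_j(a_j)\asymp\rho(x,\mu).
$$

The function $r_j$ is the same for all $p\ge2$, so assume $p\le2$. Then $\gamma=ps-(2\mu+1)(1-p/2)$. Put $\epsilon^2=(\ln n)^\lambda/x$, and choose integers $j_a$ and $j_b$ with
$$
2^{j_a}\asymp\epsilon^{-2/(2s+2\mu+1)},\qquad2^{j_b}\asymp(\epsilon^2\ln n)^{-1/(2s^*+2\mu)} .
$$
The numbers $j_a$, $j_b$ and $j_b-j_a$ are all of order $\ln n$. Taking $k=2^{j_a}$ and $k=1$, respectively, gives
$$
r_{j_a}(1)\ge c4^{-j_as},\qquad r_{j_b}(1)\ge c4^{-j_bs^*}. \tag{8.18}
$$

The levels $j\le j_a$ contribute at most $\sum_{j\le j_a}2^j\sigma_j^2\le C4^{-j_as}$. Since $r_j(1)\le4^{-js^*}$, levels beyond a large multiple of $\ln n$ are negligible. On the remaining levels, $\sigma_j^2\asymp\epsilon^24^{\mu j}$. With $u=k2^{-j}$ and any $\vartheta\in[0,1]$,
$$
r_j(a)\le\max_u\big(a^24^{-js}u^{1-2/p}\big)^\vartheta\big(2^j\sigma_j^2u\ln(e/u)\big)^{1-\vartheta}. \tag{8.19}
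$$

If $\gamma>0$, take $\vartheta<p/2$ so close to $p/2$ that $\gamma'=2s\vartheta-(2\mu+1)(1-\vartheta)>0$. The factor involving $u$ is then bounded, and $r_j(1)\le C4^{-j_as}2^{-\gamma'(j-j_a)}$. With (8.18), this settles the dense zone.

If $\gamma\le0$, then $4^{-j_as}\le C4^{-j_bs^*}$, and the levels $j>j_b$ contribute $O(4^{-j_bs^*})$. For $j_a<j\le j_b$, inequality (8.19) with $\vartheta=p/2$ gives
$$
r_j(a_j)\le C|a_j|^p2^{-j\gamma}(\epsilon^2\ln n)^{1-p/2}\asymp|a_j|^p2^{\gamma(j_b-j)}4^{-j_bs^*}.
$$
For $\gamma<0$, the sum is geometric. For $\gamma=0$, use $\sum_{j\le j_b}|a_j|^p\le C(\ln n)^{(1-p/q)_+}$. These upper bounds match (8.18), except when $\gamma=0$ and $q>p$.

In that last case, for $j$ in the middle third of $[j_a,j_b]$, take
$$
a_j=(j_b-j_a)^{-1/q},\qquad k_j=\Big\lfloor\Big(\frac{a_j^24^{-js^*}}{\sigma_j^2\ln n}\Big)^{p/2}\Big\rfloor .
$$
Up to powers of $\ln n$, the number $k_j$ has order $2^{p(s^*+\mu)(j_b-j)}$, and $2^j/k_j$ has order $2^{p(s+\mu+1/2)(j-j_a)}$. Hence $1\le k_j\le2^jn^{-c}$, and
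$$
r_j(a_j)\ge ck_j\sigma_j^2\ln n\asymp a_j^p4^{-j_bs^*}.
$$
Summing over these levels produces the factor $(\ln n)^{1-p/q}$. The corollary now follows from Theorems 1 and 2. $\Box$
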